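# A short proof of the limit theorem for canonical von Mises statistics under summable ψ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the first part we state the Borisov–Bystrov limit theorem and construct its limit, a multiple stochastic integral. The theorem concerns canonical von Mises statistics of order $d$ based on a stationary ψ-mixing sequence with uniform marginals, with kernels square integrable on the cube and on all its diagonals.

In the second part we prove the theorem by bisecting the sample and using induction on $d$. Mixed moments of the empirical process are not needed. The argument uses only $\sum\psi(k)<\infty$, in place of the original condition $\sum k^{2d-2}\psi(k)<\infty$.

## 1. Stochastic integrals for the limit Gaussian noise.

### *1.1. Introduction and statement of the main result.*

Let $X_1,X_2,\ldots$ be a stationary sequence whose marginal distribution is the Lebesgue measure $\lambda$ on $[0,1]$. Write $\mathcal F_a^b$ for the $\sigma$-field generated by $X_i$, $a\le i\le b$, and put

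$$\psi(k):=\sup\left|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\right|,\qquad k\ge1.$$

Here $A\in\mathcal F_1^j$ and $B\in\mathcal F_{j+k}^\infty$ range over events of positive probability, and $j\ge1$ is arbitrary.

A Borel kernel $f:[0,1]^d\to\mathbb R$ is *canonical* if its integral in any one argument is zero for all values of the other arguments. Symmetry is not required. The corresponding *von Mises statistic* is

$$V_n:=n^{-d/2}\sum_{1\le i_1,\ldots,i_d\le n}f(X_{i_1},\ldots,X_{i_d}).$$

Given a partition $\pi$ of $\{1,\ldots,d\}$, consider a random vector whose coordinates agree within each block of $\pi$, the values for different blocks being independent and uniform on $[0,1]$. Its distribution $\lambda_\pi$ is the uniform measure on a diagonal subspace of the cube, or on the cube itself. Put

$$\nu_d:=\sum_\pi\lambda_\pi,\qquad \|f\|_0^2:=\int f^2\,d\nu_d,\qquad S_0:=\{f:\|f\|_0<\infty\}.$$

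These are the norm and the kernel space of [2].

The earlier work relevant here falls into four groups.

**I.** *Limit theorems for independent observations*:
R. von Mises, 1947 [15];
A. A. Filippova, 1962 [7].

**II.** *Moment estimates and limit theorems under ψ-mixing*:
P. K. Sen, 1972 [16];
I. S. Borisov and A. A. Bystrov, 2006 [2, 3].

**III.** *Limit theorems under other dependence conditions, with further restrictions on the kernel*:
I. S. Borisov and N. Volodko, 2009 [4];
M. Denker and M. Gordin, 2011 [5];
A. Leucht, 2012 [13].

**IV.** *Second moment bounds for degenerate U-statistics of dependent observations*:
K. Yoshihara, 1976 [17];
M. Denker and G. Keller, 1983 [6];
M. A. Arcones, 1998 [1];
G. Fort, E. Moulines, P. Priouret and P. Vandekerkhove, 2011 [8];
D. Giraudo, 2026 [9].

**Main Assumption.** Throughout the paper,

$$\Psi:=1+2\sum_{k\ge1}\psi(k)<\infty. \tag{1}$$

Let $F_k$ be the distribution function of $(X_1,X_{k+1})$. Denote by $Y$ a centered Gaussian process on $[0,1]$ with

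$$\mathbf EY(t)Y(s)=\min(t,s)-ts+\sum_{k\ge1}\bigl(F_k(t,s)+F_k(s,t)-2ts\bigr). \tag{2}$$

**Theorem.** *Let the stationary sequence $\{X_i\}$ with uniform marginals satisfy (1). Then, for every $d\ge1$ and every canonical kernel $f\in S_0$, as $n\to\infty$,*

$$V_n\xrightarrow{d}\eta(f):=\int_{[0,1]^d}f(t_1,\ldots,t_d)\,dY(t_1)\cdots dY(t_d).$$

The integral is that of [2]. It is constructed directly in Section 1.2, without the general existence theorem [2, Theorem 1].

**Remark 1.** Borisov and Bystrov [2, Theorem 2] obtain this conclusion, for the same kernels, under the condition $\sum k^{2d-2}\psi(k)<\infty$. Their condition implies (1), so the Theorem contains their result.

**Remark 2.** The difficult part of the Theorem is the bound $\sup_n\mathbf EV_n^2\le C\|f\|_0^2$. In [2] it comes from an estimate for mixed moments of order $2d$ of the empirical process (Lemmas 2–4 there; cf. [16]). That estimate requires sorting $2d$ time indices by their coincidences and gaps, and an induction on the number of unrepeated indices. The proofs in [1, 8, 9] also count $2d$-tuples according to their gaps. For instance, for bounded kernels under β-mixing, the count produces the factor $1+\sum_{k\le n}k^{d-1}\beta(k)$ in [9, Proposition 5.2].

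We avoid such counting. When the sample is cut in two, each term involving both halves has order less than $d$ in either half. At the cost of the factor $1+\psi(1)$ the halves may be taken independent, so these terms are bounded by induction on $d$. It remains to sum geometric series.

**Remark 3.** The approximation by step kernels in Section 2 follows [2]. Domination of a ψ-mixing law by a product law is standard; see [2, Lemma 3] and [4]. Summing defects of additivity over dyadic intervals is an idea familiar from the extension theorem and the sewing lemma of rough path theory [14, 10]. Means and fluctuations are likewise treated separately in Lê's stochastic sewing lemma [12]. None of these results is invoked below. Besides basic measure theory, we use only the formula for Gaussian moments and the classical central limit theorem for bounded mixing sequences.

### *1.2. Analysis of the covariance measures.*

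The letter $C$ denotes constants depending only on $d$ and $\Psi$. For a signed measure $\mu$, we write $|\mu|$ for its total variation measure and $\mu^d$ for its $d$-fold product.

We record two inequalities between measures. First, for any splitting of the $d$ coordinates into groups of sizes $a$ and $d-a$,

$$\nu_a\otimes\nu_{d-a}\le\nu_d. \tag{3}$$

Indeed, $\lambda_\pi\otimes\lambda_\sigma=\lambda_{\pi\cup\sigma}$, and different pairs $(\pi,\sigma)$ give different partitions $\pi\cup\sigma$.

Second, if random vectors $\xi$ and $\zeta$ are measurable with respect to $\mathcal F_1^j$ and $\mathcal F_{j+k}^\infty$ respectively, then their distributions satisfy

$$|P_{\xi,\zeta}-P_\xi\otimes P_\zeta|\le\psi(k)\,P_\xi\otimes P_\zeta. \tag{4}$$

To see this, note that the two signed measures $\psi(k)P_\xi\otimes P_\zeta\pm(P_{\xi,\zeta}-P_\xi\otimes P_\zeta)$ are nonnegative on measurable rectangles. By additivity and the monotone class theorem they are nonnegative on all Borel sets.

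#### *1.2.1. The univariate noise.*

By stationarity, the signed measure

$$\gamma_{j-i}:=\mathbf E\,(\delta_{X_i}-\lambda)\otimes(\delta_{X_j}-\lambda)=P_{X_i,X_j}-\lambda^2$$

depends only on $j-i$. We have $|\gamma_0|=\nu_2$, and (4) gives $|\gamma_k|\le\psi(|k|)\lambda^2$ for $k\ne0$. Hence

$$\sum_{k\in\mathbb Z}|\gamma_k|\le\Psi\nu_2. \tag{5}$$

Put $\gamma:=\sum_k\gamma_k$ and $S_n:=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-\lambda)$. For Borel sets $A,B$,

$$\mathbf ES_n(A)S_n(B)=\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\gamma_k(A\times B)\to\gamma(A\times B). \tag{6}$$

The right-hand side of (2) equals $\gamma([0,t]\times[0,s])$. By (6) it is a limit of covariance functions, so $Y$ exists.

Let $\mathfrak M$ be the semiring of intervals $[0,t]$ and $(s,t]$, where $0<s\le t\le1$. Set $Y([0,t]):=Y(t)$ and $Y((s,t]):=Y(t)-Y(s)$. Then $\mathbf EY(A)Y(B)=\gamma(A\times B)$ for $A,B\in\mathfrak M$.

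#### *1.2.2. The multiple stochastic integral.*

A *step function* and its integral are finite sums

$$g=\sum_jc_j\mathbf 1_{A_{j1}\times\cdots\times A_{jd}},\qquad \eta(g):=\sum_jc_jY(A_{j1})\cdots Y(A_{jd}),\qquad A_{jl}\in\mathfrak M. \tag{7}$$

Since $Y$ is additive, $\eta(g)$ does not depend on the representation of $g$. The formula for Gaussian moments reads

$$\mathbf EY(A_1)\cdots Y(A_{2d})=\sum_p\prod_{\{a,b\}\in p}\gamma(A_a\times A_b)=:m(A_1\times\cdots\times A_{2d}),$$

where $p$ runs over the pairings of $\{1,\ldots,2d\}$. Thus the *covariance measure* $m$ is a finite sum of products of copies of $\gamma$, and

$$\mathbf E\eta(g)^2=\int g(x)g(y)\,m(dx\times dy).$$

**Proposition.** *Under (1), every $f\in S_0$ satisfies*

$$\int|f(x)f(y)|\,|m|(dx\times dy)\le C\|f\|_0^2.$$

*Proof.* By (5) and (3), $|m|\le C\nu_{2d}$. The projection of any $\lambda_\pi$ onto the first or the last $d$ coordinates is one of the summands of $\nu_d$. Hence both projections of $|m|$ are at most $C\nu_d$. Now use $2|f(x)f(y)|\le f^2(x)+f^2(y)$. □

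Step functions are dense in $S_0=L_2(\nu_d)$, because $\nu_d$ is finite and the boxes in (7) form a semiring with identity that generates the Borel $\sigma$-field. So $\eta$ extends by continuity to a linear map on $S_0$, and

$$\mathbf E\eta(f)^2\le C\|f\|_0^2. \tag{8}$$

In [2] the integral is defined as the mean-square limit of $\eta(g_k)$, where step functions $g_k$ tend to $f$ in the seminorm $\bigl(\int f(x)f(y)\,m(dx\times dy)\bigr)^{1/2}$. By the Proposition, this seminorm is finite on $S_0$ and dominated by $C\|\cdot\|_0$. The two definitions therefore agree.

## 2. Asymptotics of the von Mises statistics.

For a finite set $I$ of positive integers and a kernel $f$ of order $d$, put

$$\mu_I:=\sum_{i\in I}(\delta_{X_i}-\lambda),\qquad T_I(f):=\int f\,d\mu_I^d,\qquad \eta_n(f):=\int f\,dS_n^d=n^{-d/2}T_{\{1,\ldots,n\}}(f).$$

These integrals exist almost surely for every $f\in S_0$. Indeed, $\mu_I^d$ is a finite signed sum of products of the measures $\delta_{X_i}$ and $\lambda$. By repeated use of (4), the joint law of $r$ observations with distinct indices is at most $\Psi^{r-1}\lambda^r$. So the expectation of each product measure is at most $\Psi^d\nu_d$, and $f$ is almost surely integrable with respect to each of them.

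If $f$ is canonical, the products containing a factor $\lambda$ contribute zero by Fubini's theorem. This gives the classical representation $V_n=\eta_n(f)$ a.s. We shall prove that $\eta_n(f)\xrightarrow{d}\eta(f)$ for all $f\in S_0$, canonical or not.

*Proof of the Theorem.* There are three steps.

**Step I.** *Step kernels.* We use the following central limit theorem [11, Theorem 18.5.4]. Let $\{\xi_i\}$ be a bounded centered stationary sequence with summable strong mixing coefficients $\alpha(k)$. Then the series $\sigma^2:=\mathbf E\xi_1^2+2\sum_{k\ge1}\mathbf E\xi_1\xi_{k+1}$ converges and, if $\sigma^2>0$, then $n^{-1/2}\sum_{i\le n}\xi_i\xrightarrow{d}N(0,\sigma^2)$.

Since $\alpha(k)\le\psi(k)$, this applies to $\xi_i:=\sum_{j\le r}c_j(\mathbf 1_{A_j}(X_i)-\lambda(A_j))$ with $A_j\in\mathfrak M$. Here $\sigma^2$ is the variance of $\sum_jc_jY(A_j)$. If $\sigma^2=0$, the normalized sums tend to zero in mean square by (6). The Cramér–Wold device gives

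$$(S_n(A_1),\ldots,S_n(A_r))\xrightarrow{d}(Y(A_1),\ldots,Y(A_r)).$$

For a step function $g$, the variables $\eta_n(g)$ and $\eta(g)$ are the same polynomial of two such vectors. Hence $\eta_n(g)\xrightarrow{d}\eta(g)$.

**Step II.** *Reduction to a moment bound.* It suffices to prove that

$$\sup_n\mathbf E\eta_n(f)^2\le C\|f\|_0^2,\qquad f\in S_0. \tag{9}$$

Indeed, let $u$ be a bounded function with Lipschitz constant 1, and let $g$ be a step function. Applying (8) and (9) to $f-g$, we get

$$|\mathbf Eu(\eta_n(f))-\mathbf Eu(\eta(f))|\le|\mathbf Eu(\eta_n(g))-\mathbf Eu(\eta(g))|+C\|f-g\|_0.$$

The first term on the right tends to zero by Step I. The second is made arbitrarily small by the choice of $g$.

Moreover, it is enough to prove (9) for bounded kernels. For $f_N:=f\mathbf 1_{\{|f|\le N\}}$, dominated convergence gives $\eta_n(f_N)\to\eta_n(f)$ a.s. as $N\to\infty$, and Fatou's lemma applies.

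**Step III.** *The moment bound.* For bounded kernels, (9) is the second of the following two lemmas.

**Lemma 1.** *Let $I_1,\ldots,I_r$ be disjoint nonempty intervals of positive integers, listed from left to right. Let $Z_j$ be a square integrable function of $(X_i)_{i\in I_j}$. Under (1),*

$$\operatorname{Var}\sum_jZ_j\le\Psi\sum_j\mathbf EZ_j^2.$$

*Proof.* For $i<j$ the distance between $I_i$ and $I_j$ is at least $j-i$. So (4) gives

$$|\operatorname{Cov}(Z_i,Z_j)|\le\psi(j-i)\,\mathbf E|Z_i|\,\mathbf E|Z_j|\le\tfrac12\psi(j-i)\,(\mathbf EZ_i^2+\mathbf EZ_j^2).$$

Summing over all pairs and adding the variances proves the claim. □

**Lemma 2.** *Under (1), for each $d\ge1$ there is a constant $C_d$, depending only on $d$ and $\Psi$, such that*

$$\mathbf ET_I(f)^2\le C_d\,|I|^d\int f^2\,d\nu_d$$

*for every finite interval $I$ of positive integers and every bounded Borel function $f$ on $[0,1]^d$.*

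*Proof.* We use induction on $d$. For $d=1$ the left-hand side is $\operatorname{Var}\sum_{i\in I}f(X_i)$, and Lemma 1 applies. Let $d\ge2$, and suppose the claim holds for all smaller orders. By homogeneity we may assume $\|f\|_0\le1$. Write $T(I):=T_I(f)$, with $T(\emptyset)=0$.

*One cut.* We first show that, for adjacent disjoint intervals $J$ and $K$,

$$\mathbf E\bigl(T(J\cup K)-T(J)-T(K)\bigr)^2\le C\,|J\cup K|^d. \tag{10}$$

Expand $(\mu_J+\mu_K)^d$. The difference in (10) is a sum of $2^d-2$ terms of the form

$$M=\iint f(x,y)\,\mu_J^a(dx)\,\mu_K^{d-a}(dy),\qquad 0<a<d,$$

where $x$ denotes some $a$ of the coordinates and $y$ the others.

Let $\widetilde\mu_K$ be built from an independent copy of the sequence, and put $h(x):=\int f(x,y)\,\widetilde\mu_K^{\,d-a}(dy)$. Given the copy, $h$ is a bounded Borel kernel of order $a$. By (4), the joint law of $(X_i)_{i\in J}$ and $(X_i)_{i\in K}$ is at most $\Psi$ times the product of their laws. Therefore

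$$\begin{aligned}
\mathbf EM^2&\le\Psi\,\mathbf ET_J(h)^2\\
&\le\Psi C_a|J|^a\int\mathbf Eh(x)^2\,\nu_a(dx)\\
&\le\Psi C_aC_{d-a}|J|^a|K|^{d-a}\iint f^2(x,y)\,\nu_{d-a}(dy)\,\nu_a(dx).
\end{aligned}$$

The second line is the induction hypothesis for $h$, applied conditionally on the copy. The third is the induction hypothesis for $f(x,\cdot)$ with $x$ fixed. By (3) the last integral is at most 1, and (10) follows.

*Repeated bisection.* By stationarity we may take $I=\{1,\ldots,n\}$. Choose $L$ with $n\le2^L<2n$. For $0\le l\le L$ and $1\le j\le2^{L-l}$, put $I_{l,j}:=I\cap((j-1)2^l,j2^l]$ and

$$Z_{0,j}:=T(I_{0,j}),\qquad Z_{l,j}:=T(I_{l,j})-T(I_{l-1,2j-1})-T(I_{l-1,2j})\quad(l\ge1).$$

Then $Z_{l,j}$ is a function of $(X_i)_{i\in I_{l,j}}$, equal to zero if $I_{l,j}$ is empty, and

$$T(I)=\sum_{l=0}^L\sum_{j=1}^{2^{L-l}}Z_{l,j},\qquad \mathbf EZ_{l,j}^2\le C\,2^{ld}. \tag{11}$$

The identity holds because the sum telescopes. For $l\ge1$ the inequality is (10). For $l=0$, note that $(\delta_{X_j}-\lambda)^d$ is a signed sum of $2^d$ random probability measures, each with expectation some $\lambda_\pi$. So Jensen's inequality gives $\mathbf EZ_{0,j}^2\le4^d$.

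*The variance.* Apply Lemma 1 to each inner sum in (11), and the triangle inequality to the outer sum. Since $d\ge2$,

$$\bigl(\operatorname{Var}T(I)\bigr)^{1/2}\le C\sum_{l=0}^L\bigl(2^{L-l}\,2^{ld}\bigr)^{1/2}=C\,2^{Ld/2}\sum_{k=0}^L2^{-k(d-1)/2}\le Cn^{d/2}.$$

*The mean.* If $d\ge3$, then (11) gives directly

$$|\mathbf ET(I)|\le C\sum_{l=0}^L2^{L-l}\,2^{ld/2}=C\,2^{Ld/2}\sum_{k=0}^L2^{-k(d-2)/2}\le Cn^{d/2}.$$

If $d=2$, then by (5)

$$|\mathbf ET(I)|=\Bigl|\sum_{i,j\le n}\int f\,d\gamma_{j-i}\Bigr|\le n\Psi\int|f|\,d\nu_2\le\sqrt2\,\Psi n.$$

In both cases $\mathbf ET(I)^2=\operatorname{Var}T(I)+(\mathbf ET(I))^2\le Cn^d$, which completes the induction. □

Lemma 2 gives (9), and the Theorem follows by Step II. □
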